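# Blind Separation of Non-negative Sources without Local Dominance: Convex Programming with Random Sparse Samples Hidden among Arbitrary Ones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convex analysis of mixtures of non-negative sources (CAMNS) separates $N$ sources by linear programming (LP), provided each source has a sample at which it alone is active. The other samples need only be non-negative. We show that this freedom survives when the special samples are heavily mixed.

Suppose that at $m$ unknown positions the sources are i.i.d. and bounded, each active with probability $\theta$, where $1/N\le\theta\le\theta_0$ for a small constant $\theta_0$. An adversary who sees these samples adds any number of non-negative ones. We assume noise-free mixing with unit row sums, known mean and variance of the random entries, and a bounded condition number for either the mixing matrix or the source covariance. Then $m=\tilde O(N^{3/2})$ suffices for exact separation in randomized polynomial time, with high probability. If all intensities are bounded, $\tilde O(N+\theta N^{3/2})$ suffices. If the random entries are binary and all intensities lie in $[0,1]$, then $\tilde O(N^3)$ suffices with no conditioning assumption.

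***Index Terms***— Blind separation, Non-negative sources, Semirandom model, Linear program, Semidefinite program

## 1. INTRODUCTION

Non-negative blind source separation (nBSS) arises in imaging and chemistry, where sources are often strongly dependent. The CAMNS-LP method of Chan, Ma, Chi and Wang [1, 2] handles such sources through *local dominance*, known in matrix factorization as separability [3]. This assumption asks for $N$ pure samples at unknown positions and leaves the rest of the record free. Its drawback is that pure samples become implausible as $N$ grows. We ask how mixed the special samples may be if the rest of the record is to stay free and the method is to stay efficient.

Earlier work gives up one of these two features. Volume criteria identify sufficiently scattered sources [4, 5, 6], but they require a global optimum of a non-convex program or a facet enumeration. Face-based methods [7, 8] restrict which faces may hold many samples, and added samples can violate this. Dictionary learning is efficient with $O(\sqrt N)$ active sources per sample [9], and even with a constant fraction active [10, 11, 12]. Like independent component analysis [13], however, those results constrain the distribution or moments of the whole record.

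The closest work is that of Awasthi and Vijayaraghavan [14]. They learn incoherent, possibly overcomplete dictionaries when a few supports are random and the others are arbitrary. There every sample must still have sublinear sparsity and random symmetric amplitudes.

In this paper the special samples are random, and **a constant fraction of all sources may be active in each of them**. The other samples have adversarial supports and amplitudes, may be dense, and may form an overwhelming majority. This is a semirandom model in the sense of [15]. Under the assumptions of Section 2, notably unit row sums and bounded conditioning, we prove exact separation in polynomial time for all densities between $1/N$ and a small constant. To our knowledge, no earlier result achieves this at constant density.

The method never identifies the special samples. It uses the fact that a non-negative source with small mean and large variance is skewed, *however the samples are weighted*. An adversary can clutter the third moments but cannot erase the sources from them. A semidefinite program (SDP) finds weights with little clutter. These weights yield search directions, and the LP and deflation of [1] then recover the sources exactly.

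Several tools are borrowed. Convex reweighting of untrusted data is used in [16]. The quadratic rearrangement of a third-order tensor comes from [17], and Gaussian rounding under bounds on flattenings comes from [11, 12]. Inequality (10) below is a localizing-matrix inequality [18].

## 2. SYSTEM MODEL

The observations are
$$x[j]=As[j],\qquad j=1,\dots,L,$$
where $A\in\mathbb R^{M\times N}$ is unknown and has full column rank. Write $s_i,x_i\in\mathbb R^L$ for the $i$th source signal and observed signal. Fix constants $K,\kappa\ge1$. We assume the following.

**(A1)** All source values lie in $[0,\beta]$, where $\beta\in[1,\infty]$. The choice $\beta=\infty$ imposes only non-negativity.

**(A2′)** On an unknown set $J$ of $m$ positions, called *planted*, the values $s_i[j]$ are independent copies of a variable $\xi$ with
$$0\le\xi\le1,\qquad \Pr(\xi>0)=\theta,\qquad \mathbb E\xi\ge\theta/K.$$
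The mean $\mu$ and variance $\sigma^2$ of $\xi$ are known. The other samples, the ordering and $A$ may all depend on the planted samples.

**(A3)** $A\mathbf 1=\mathbf 1$.

**(A4′)** A matrix $R\in\mathbb R^{N\times M}$ is available such that $B=RA$ has condition number at most $\kappa$.

Assumption (A2′) replaces local dominance. For constant $\theta$ and polynomial $m$, it is exponentially unlikely that any planted sample is pure. Assumption (A3) is that of [1].

Assumption (A4′) holds if $A$ has condition number at most $\kappa$: let the rows of $R$ be an orthonormal basis of the span of the observations. It also holds, for arbitrary $A$, if the sample covariance of the sources has condition number at most $\kappa^2$: let $R$ whiten the observations. Corollary 1 gives a third case.

Non-negativity is essential. Without it, the adversary could add a second planted batch generated by another mixing matrix, and the sources would not be identifiable.

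Scale $R$ so that $\|R\mathbf 1\|=\sqrt N$. By (A3), the singular values of $B$ then lie in $[1/\kappa,\kappa]$. Put
$$a=\frac\mu\sigma,\qquad z_j=\frac{s[j]-\mu\mathbf 1}{\sigma},\qquad y_j=\frac{R(x[j]-\mu\mathbf 1)}{\sigma}=Bz_j,\qquad w_i=B^{-T}e_i .$$
The $y_j$ are observable. The $w_i$ are the demixing vectors, since $w_i^TRx[j]=s_i[j]$. Cauchy–Schwarz gives $\mathbb E\xi^2\ge\mu^2/\theta$. Hence, for $1/N\le\theta\le1/2$,
$$a^2\le2\theta,\qquad a/\sigma\le2K,\qquad 1/\sigma\le K\sqrt{2N}. \tag{1}$$

Below, $c$ is a sufficiently large absolute constant, and $N$ is sufficiently large in terms of the fixed constants. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\exp(-\Omega(\log^2N))$.

## 3. CONVEX ANALYSIS WITH HIDDEN SPARSE SAMPLES: THEORY

### 3.1. The CAMNS Polyhedron without Local Dominance

CAMNS searches the set $\operatorname{aff}\{x_1,\dots,x_M\}\cap\mathbb R^L_+$. By (A3), this set consists of the signals $\sum_iq_is_i$ with $q$ in
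$$\mathcal P=\{q\in\mathbb R^N:\ \mathbf 1^Tq=1,\ \ q^Ts[j]\ge0\text{ for all }j\}.$$
Under local dominance, $\mathcal P$ equals $\Delta=\operatorname{conv}\{e_1,\dots,e_N\}$. In our model it can have many false extreme points, but the true ones remain prominent. Let $\mathcal B$ be the Euclidean unit ball.

**Lemma 1.** *Fix $r\ge1$. There is $\theta_0(r,K)>0$ such that, under (A1) and (A2′) with $1/N\le\theta\le\theta_0$ and $m\ge N\log^cN$, the following hold w.o.p.*

*(i) $\Delta\subseteq\mathcal P\subseteq\operatorname{conv}(\Delta\cup r^{-1}\mathcal B)$.*

*(ii) Every vector $a\mathbf 1-e$ with $\|e\|_\infty\le1/(18K\sqrt N)$ is a non-negative combination of planted samples.*

Part (i) is a variant of the expanded scattering condition studied in [5]. Extra samples cannot spoil it, because they only add constraints. It implies that an LP returns a true source whenever its direction is well correlated with one. A random direction has correlation only about $N^{-1/2}$, so the difficulty lies in finding good directions.

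### 3.2. A New Criterion for Search Directions

Set
$$\rho^2=N\log^3N,\qquad \Lambda=4K^2\kappa^6,\qquad \varepsilon=2^{-26}\kappa^{-14},\qquad d=\min\{N,\lceil\Lambda^2/\varepsilon^2\rceil\}.$$
The SDP uses only the samples with $\|y_j\|\le\rho$. Its variables are a probability vector $\pi$, a vector $\lambda\ge0$ and a symmetric matrix $\Gamma$, all indexed by these samples, together with a linear map $\mathcal G$ on $N\times N$ matrices. Define
$$\Sigma=\sum_j\pi_jy_jy_j^T,\qquad \mathcal K(Z)=\sum_{j\ne k}\Gamma_{jk}\,(y_j^TZy_k)\,y_jy_k^T .$$
The norm of a map is its operator norm with respect to the Frobenius norm. A map is also a four-way array. Its *flattenings* are the four $N\times N^3$ matrices obtained by taking one index as the row index. The constraints are
$$\sum_j(\pi_j+\lambda_j)\,x[j]=2\mu\mathbf 1, \tag{2a}$$
$$(2\kappa^2)^{-1}I\preceq\Sigma\preceq2\kappa^2I, \tag{2b}$$
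$$\Gamma\succeq[\pi_j\pi_k\,y_j^Ty_k]_{j,k},\qquad \Gamma_{jj}\le\rho^2\pi_j/m, \tag{2c}$$
$$\|a^2\mathcal K-\mathcal G\|\le\varepsilon,\qquad\text{each flattening of }\mathcal G\text{ has norm at most }\Lambda. \tag{2d}$$
A Schur complement makes (2c) a linear matrix inequality, so (2) is an SDP. Constraints (2a) and (2b) force every source to have high contrast under $\pi$. Constraints (2c) and (2d) limit the clutter in the third moments.

**Lemma 2.** *Assume (A1), (A2′), (A3) and (A4′), with $1/N\le\theta\le\theta_0$ for a small enough constant $\theta_0$, and with $(N+\theta N^{3/2})\log^cN\le m\le N^4$. Then (2) is feasible w.o.p.*

The events in Lemmas 1 and 2 depend only on the planted samples.

The solver may return weights that ignore the planted samples entirely. We therefore need a rounding rule that works for every feasible point.

**Rounding.** Draw an $N\times N$ matrix $Z$ with independent standard Gaussian entries. Let $V$ be spanned by the eigenvectors of $\mathcal G(Z)+\mathcal G(Z)^T$ for its $d$ largest eigenvalues. Output a $1/(8\kappa)$-net of $\{w\in\Sigma^{-1}V:\|w\|\le\kappa\}$.

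The size of this net is bounded in terms of $\kappa$ and $K$.

**Theorem 1. (Direction criterion)** *Assume (A1), (A3) and (A4′). Put $b=\min\{\beta/\sigma,\kappa\rho\}$, and suppose that*
$$a\le2^{-7}\kappa^{-4},\qquad \eta:=ab\rho^2/m\le\varepsilon. \tag{3}$$
*There is $C_1=C_1(\kappa,K)$ with the following property. For every feasible point of (2) and every $i$, one rounding outputs a vector within $1/(4\kappa)$ of $w_i$ with probability at least $N^{-C_1}$.*

Theorem 1 makes no probabilistic assumption on the sources. The planted samples serve only to make (2) feasible and to confine $\mathcal P$. The three results are proved in the Appendix.

## 4. LINEAR PROGRAMMING METHOD

For a direction $u\in\mathbb R^N$, consider
$$p^\star=\max_w\ u^Tw\quad\text{s.t.}\quad w^TR\mathbf 1=1,\quad w^TRx[j]\ge0\ \ (j=1,\dots,L). \tag{4}$$
The substitution $q=B^Tw$ makes this an LP over $\mathcal P$.

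Suppose that the $w_k$ with $k\in F$ have been found. As in [1], we choose $u$ orthogonal to them. Let $\Pi_F$ be the projector onto their orthogonal complement. The optimal value then certifies the answer.

**Lemma 3.** *Suppose that Lemma 1(i) holds with $r=4\kappa^2$. Let $u=\Pi_F\hat w$ for some vector $\hat w$.*

*(i) If $u\ne0$ and $p^\star\ge\|u\|/(2\kappa)$, then every optimal vertex of (4) equals $w_i$ for some $i\notin F$.*

*(ii) These two conditions hold whenever $\|\hat w-w_i\|\le1/(4\kappa)$ for some $i\notin F$.*

*Proof.* In terms of $q$, the objective is $(B^{-1}u)^Tq$. On $r^{-1}\mathcal B$ it is at most $\|u\|/(4\kappa)<p^\star$, and on $\Delta$ it is at most $p^\star$. So every optimum lies in $\Delta$. A vertex of $\mathcal P$ that lies in $\Delta\subseteq\mathcal P$ is some $e_i$. Its value $u^Tw_i$ is positive, so $i\notin F$. This proves (i).

For (ii), the vector $Be_i$ is orthogonal to every $w_k$ with $k\in F$. It has norm at most $\kappa$ and inner product $1$ with $w_i$. Hence $\|\Pi_Fw_i\|\ge1/\kappa$, and so $\|u\|\ge3/(4\kappa)$. Therefore
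$$p^\star\ge u^Tw_i\ge\|u\|^2-\frac{\|u\|}{4\kappa}\ge\frac{\|u\|}{2\kappa}.\qquad\blacksquare$$

The complete method is as follows.

> **Given** the observations, $R$, $\mu$, $\sigma$, $m$, $\kappa$ and $K$.
>
> **Step 1.** Find a feasible point of (2).
>
> **Step 2.** Round it $\lceil N^{C_1+1}\rceil$ times independently, and collect the outputs in a list. Set $F=\emptyset$.
>
> **Step 3.** Go through the vectors $\hat w$ in the list. Solve (4) with $u=\Pi_F\hat w$, until $u\neq0$ and $p^\star\ge\|u\|/(2\kappa)$. Report failure if the list runs out.
>
> **Step 4.** Take an optimal vertex $w$. Output the signal $(w^TRx[j])_{j=1}^L$, and add $w$ to the vectors found.
>
> **Step 5.** Return to Step 3 while fewer than $N$ signals have been output.

As usual, the data are exact, and we count an LP, or an SDP solved to inverse-polynomial accuracy, as a polynomial-time operation. Such accuracy suffices in Step 1, since the samples used there have norm at most $\rho$ and the estimates in Section 6.4 have constant slack.

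**Theorem 2. (Exact separation)** *For all $\kappa,K\ge1$ there are constants $\theta_0>0$ and $C$ such that the following holds. Assume (A1), (A2′), (A3) and (A4′), with $1/N\le\theta\le\theta_0$ and at least*
$$m=\Big\lceil\big(\theta N^{3/2}+N\min\{\beta,\sqrt{\theta N}\}\big)\log^cN\Big\rceil$$
*planted samples. Then w.o.p. the method returns exactly $s_1,\dots,s_N$, in some order. It runs in time $N^C\operatorname{poly}(L,M)$. No lower bound on $m/L$ is required.*

*Proof.* Treat surplus planted samples as arbitrary ones. Since $\beta\ge1$ and $\theta N\ge1$, Lemma 1 (with $r=4\kappa^2$) and Lemma 2 apply. By (1), $ab\le\min\{2K\beta,\kappa\rho\sqrt{2\theta}\}$. Thus (3) holds for small $\theta_0$ and large $c$.

By Theorem 1, the list contains a $1/(4\kappa)$-approximation of every $w_i$, except with probability $Ne^{-N}$. By Lemma 3, each pass through Steps 3 and 4 then returns a new true source. $\blacksquare$

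When the planted samples use the full intensity range, a convex program supplies $R$.

**Corollary 1.** *Assume (A1) with $\beta=1$, (A2′) with $\xi\in\{0,1\}$, and (A3). Let $1/N\le\theta\le\theta_0$ for a small absolute constant $\theta_0$. With at least $N^3\log^cN$ planted samples, the sources can be recovered exactly in polynomial time w.o.p., for every $A$ of full column rank.*

## 5. CONCLUSIONS

Pure samples are not needed for the two main features of CAMNS-LP, namely polynomial running time and indifference to the rest of the record. Under (A3) and (A4′), a hidden set of random samples of small constant density is enough.

The result is theoretical. The proof gives a small $\theta_0$ and a large exponent $C$, and we do not claim that the sample count is optimal. We have not treated noise, or planted laws that differ from source to source. Removing (A4′) outside the setting of Corollary 1 remains open.

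## 6. APPENDIX: PROOFS

### 6.1. Tools

Write $X\lesssim Y$ if $X\le Y\log^{O(1)}N$, with an absolute exponent. Let $z$ denote a standardized planted sample. Its entries are independent, with mean $0$, variance $1$ and modulus at most $1/\sigma$. Put $\gamma=\mathbb E[(\xi-\mu)^3]/\sigma^3$, so that $|\gamma|\le1/\sigma$. Sample averages are written $\hat{\mathbb E}$.

We use three standard results.

* **Bernstein's inequality** [19]. Let $X_j$ be independent centered symmetric $D\times D$ matrices with $\|X_j\|\le h$ and $\|\sum\mathbb EX_j^2\|\le v$. Then $\Pr(\|\sum X_j\|\ge t)\le2D\exp(-t^2/(2v+2ht/3))$.
* **Gaussian series** [19]. Let $G_l$ be $N\times N$ matrices with $\|\sum G_lG_l^T\|\le\Lambda^2$ and $\|\sum G_l^TG_l\|\le\Lambda^2$. For independent standard Gaussians $g_l$, we have $\mathbb E\|\sum g_lG_l\|\le\Lambda\sqrt{2\log(2N)}$.
* **Symmetrization and contraction** [20, Lemma 6.3 and Theorem 4.12]. Let $g$ be 1-Lipschitz with $g(0)=0$, and let $p\ge1$. The $L^p$ norm of $\sup_f|(\hat{\mathbb E}-\mathbb E)\,g\circ f|$ is at most four times that of $\sup_f|\hat{\mathbb E}[\epsilon f]|$, where $\epsilon$ is an independent random sign for each sample.

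By Bernstein's inequality and (1), each of the following holds w.o.p., for a fixed vector $h$ and an average over $m\ge N$ samples:
$$\kappa^2\|z\|^2\le\rho^2,\qquad |h^Tz|\lesssim\|h\|+\|h\|_\infty/\sigma,\qquad \|\hat{\mathbb E}z\|_\infty\lesssim m^{-1/2}. \tag{5}$$

### 6.2. Proof of Lemma 1

**A norm comparison.** Let $\nu(q)=\mathbb E|q^Tz|$. We claim that for all $q$ and $v$,
$$\sum_i|v_iq_i|\le4\max\{\|v\|_\infty/\sigma,\ \|v\|\}\,\nu(q). \tag{6}$$
Rescale $v$ so that the maximum equals $1/2$, and choose its signs so that $v_iq_i\ge0$. Let $z^{(i)}$ be the $i$th entry of $z$. Taylor's formula gives
$$\big|\mathbb E[z^{(i)}e^{\mathrm iv_iz^{(i)}}]-\mathrm iv_i\big|\le\frac{v_i^2}{2\sigma}\le\frac{|v_i|}4,\qquad \Big|\mathbb E\,e^{\mathrm i\sum_{l\ne i}v_lz^{(l)}}-1\Big|\le\frac18 .$$
By independence, $\mathbb E[z^{(i)}\sin(v^Tz)]=\alpha_iv_i$ with $\alpha_i\ge1/2$. So $\nu(q)\ge\mathbb E[q^Tz\,\sin(v^Tz)]\ge\frac12\sum_i|v_iq_i|$, which proves (6). Taking $v=\mathbf 1$ and using (1) gives
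$$\|q\|_1\le6K\sqrt N\,\nu(q). \tag{7}$$

**A uniform estimate.** Put $\delta=1/(48K)$. For a set $I$ of at most $r^2/\delta^2$ sources, let $J_I$ be the set of planted samples that vanish on $I$. For small $\theta_0$ we have $|J_I|\ge m/2$ w.o.p. Given $J_I$, the entries of these samples outside $I$ are still i.i.d. For now, $q$ and $z$ are restricted to the coordinates outside $I$, and $\hat{\mathbb E}$ averages over $J_I$.

Apply contraction to $g(x)=x_-=\max\{-x,0\}$ and the functions $f=q_0+q^Tz$ with $|q_0|+\|q\|_1/\sqrt N\le1$. Here
$$\sup_f|\hat{\mathbb E}[\epsilon f]|=\big\|\hat{\mathbb E}[\epsilon\,(1,\sqrt Nz)]\big\|_\infty .$$
For $p=\log^2N$, Bernstein's inequality bounds its $L^p$ norm by $O(\sqrt{Np/m}+KNp/m)$. Now apply Markov's inequality, (7), and a union bound over $I$. W.o.p., for all $I$, $q_0$ and $q$,
$$\big|(\hat{\mathbb E}-\mathbb E)(q_0+q^Tz)_-\big|\le\zeta\,(|q_0|+\nu(q)),\qquad \zeta=o(1).$$

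**Feasible vectors.** Let $q\ne0$ satisfy $q^Ts[j]\ge0$ on $J_I$. Put $t=\mathbf 1^Tq$ and $h=\mathbb E(at+q^Tz)_-$. Since $q^Ts/\sigma=at+q^Tz$, the uniform estimate gives $h\le\zeta(a|t|+\nu(q))$.

If $t\le0$, then $h\ge\nu(q)/2$ and $h\ge a|t|$, which is a contradiction. So $t>0$, and
$$\nu(q)\le\mathbb E|at+q^Tz|+at=2at+2h .$$
For $\zeta\le1/8$ it follows that
$$\nu(q)\le3at,\qquad h\le4\zeta at. \tag{8}$$
Let $\chi_i$ indicate that source $i$ is active. Then
$$-h\le\mathbb E[\chi_i(at+q^Tz)]=\theta at+(1-\theta)aq_i,$$
so $q_i\ge-2(\theta+4\zeta)t$.

Now let $u$ have all entries at most $\delta$, and let $\|u\|\le r$. By (6) and (8), the entries with $|u_i|\le\delta$ contribute at most $12\max\{2K\delta,ra\}\,t$ to $u^Tq$. The entries with $u_i<-\delta$ have total modulus at most $r^2/\delta$, so they contribute at most $2(r^2/\delta)(\theta+4\zeta)t$. For small $\theta_0$, each contribution is at most $t/2$. Hence $(\mathbf 1-u)^Tq\ge0$.

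**Conclusion.** Let $u\in\mathbb R^N$ satisfy $\max_iu_i\le1$ and $\|u\|\le r$. At most $r^2/\delta^2$ of its entries exceed $\delta$, and each of these is a convex combination of $\delta$ and $1$. So $u$ is a convex combination of vectors that equal $1$ on a set $I$ as above and, outside $I$, have entries at most $\delta$ and norm at most $r$.

Apply the preceding paragraph to the restriction of any $q\in\mathcal P$. This gives $u^Tq\le\mathbf 1^Tq=1$. By homogeneity,
$$u^Tq\le\max\{\max_iu_i,\ \|u\|/r\}\qquad\text{for all }u .$$
The right side is the support function of $\operatorname{conv}(\Delta\cup r^{-1}\mathcal B)$. Since $\Delta\subseteq\mathcal P$ by (A1), part (i) follows.

For (ii), take $I=\emptyset$. By (7) and (8), every $q$ that is non-negative on the planted samples satisfies
$$q^T(a\mathbf 1-e)\ge at-18K\sqrt N\,\|e\|_\infty\,at\ge0 .$$
Farkas' lemma completes the proof. $\blacksquare$

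### 6.3. Proof of Lemma 2

**A concentration bound.** Let $\phi(z)$ be a symmetric matrix of order at most $N$. Suppose that $\|\phi(z)\|\le H$ w.o.p., and that $\|\phi(z)\|\le N^{O(1)}H$ always. We claim that an average over between $m/3$ and $m$ samples satisfies, w.o.p.,
$$\big\|(\hat{\mathbb E}-\mathbb E)[zz^T\otimes\phi(z)]\big\|\lesssim H\sqrt{N/m}. \tag{9}$$
Truncate each term to the event $\{\|z\|\le\rho,\ \|\phi(z)\|\le H\}$. W.o.p. this changes no term, and it changes the mean by $N^{-\omega(1)}H$. A truncated term has norm at most $\rho^2H$. Its square is at most $\rho^2H^2\,zz^T\otimes I$, which has mean $\rho^2H^2I$. Bernstein's inequality gives (9).

**Constraints (2a)–(2c).** For $j,k\in J$ take
$$\pi_j=1/m,\qquad \Gamma_{jk}=\kappa^2z_j^Tz_k/m^2,$$
and set all other entries to zero. By (5) and $\|B\|\le\kappa$, all planted samples are retained and (2c) holds. Taking $\phi=1$ in (9) gives (2b). Finally, $2\mu\mathbf 1-\hat{\mathbb E}s=\sigma(a\mathbf 1-\hat{\mathbb E}z)$. So (5) and Lemma 1(ii) provide $\lambda$ for (2a).

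**Constraint (2d).** Let $E_i=e_ie_i^T$, and define
$$U=\frac1{m(m-1)}\sum_{j\ne k}(z_j^Tz_k)\,z_jz_j^T\otimes z_kz_k^T,\qquad U_0=\gamma^2\sum_iE_i\otimes E_i ,$$
where the first sum is over $J$. We bound $U-U_0$.

Split $J$ into $J_1$ and $J_2$ with $|J_1|=\lfloor m/2\rfloor$. Write $\hat{\mathbb E}_1$ and $\hat{\mathbb E}_2$ for the two averages, and put
$$Q(h)=\hat{\mathbb E}_2[(h^Tz)zz^T]=\gamma\operatorname{diag}(h)+W(h),\qquad U'=\hat{\mathbb E}_1[zz^T\otimes Q(z)].$$
The matrix $W(h)$ has mean zero. For fixed $h$, (5) and (9) give, w.o.p.,
$$\|W(h)\|\lesssim(\|h\|+\|h\|_\infty/\sigma)\sqrt{N/m}.$$
Apply this with $h$ an independent copy of $z$, and use Fubini's theorem and Markov's inequality. W.o.p., the batch $J_2$ is such that $\|Q(z)\|\lesssim\sigma^{-2}+N/\sqrt m$ w.o.p. over $z$.

Condition on such a batch, and apply (9) with $\phi=Q$. The distance from $U'$ to its conditional mean is $\lesssim\sigma^{-2}\sqrt{N/m}+N^{3/2}/m$. That mean equals
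$$\gamma\sum_iE_i\otimes Q(e_i)=U_0+\gamma\sum_iE_i\otimes W(e_i).$$
The last term is block diagonal, so its norm is $\lesssim\sigma^{-2}\sqrt{N/m}$. Using (1), we conclude that w.o.p.
$$a^2\|U'-U_0\|\lesssim\sqrt{N/m}+\theta N^{3/2}/m .$$

The matrix $U$ is the average of $U'$ over all splits. By Markov's inequality, w.o.p. only an $N^{-\omega(1)}$ fraction of the splits violate this bound. Also, $\|U'-U_0\|\le N^{O(1)}$ always. So the bound holds for $U$ as well. For large $c$ it gives $a^2\|U-U_0\|\le\varepsilon/\kappa^6$.

The matrix of $\mathcal K$ is $\kappa^2(1-1/m)(B\otimes B)U(B\otimes B)^T$. Let $\mathcal G$ be $a^2$ times the same expression, with $U_0$ in place of $U$. Then $\|a^2\mathcal K-\mathcal G\|\le\varepsilon$. As an array,
$$\mathcal G=a^2\gamma^2\kappa^2(1-1/m)\sum_i(Be_i)^{\otimes4}.$$
Each flattening of $\sum_ie_i^{\otimes4}$ has norm $1$, and $a|\gamma|\le2K$. So each flattening of $\mathcal G$ has norm at most $4K^2\kappa^6=\Lambda$. $\blacksquare$

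### 6.4. Proof of Theorem 1

Fix a feasible point and an index $i$, and write $w=w_i$. Let $\mathbb E_\pi$ be the average over samples with weights $\pi$. Put
$$f=w^Ty+a,\qquad T=\mathbb E_\pi[(w^Ty)\,yy^T].$$
At sample $j$ we have $f=s_i[j]/\sigma\ge0$. Since $A$ is injective, (2a) and (A3) give $\sum_j(\pi_j+\lambda_j)s[j]=2\mu\mathbf 1$. Hence $\mathbb E_\pi f\le2a$. For a unit vector $v$, put $\tau=a\|Tv\|$.

**Non-negativity ties $T$ to the source.** By Cauchy–Schwarz and (2b),
$$\big(\mathbb E_\pi[f\,v^Ty]\big)^2\le\mathbb E_\pi f\cdot\mathbb E_\pi[f\,(v^Ty)^2]\le2a\,(\|Tv\|+2a\kappa^2). \tag{10}$$
Moreover, $\mathbb E_\pi[f\,v^Ty]=v^T\Sigma w+a\,\mathbb E_\pi[v^Ty]$, and $|\mathbb E_\pi[v^Ty]|\le\sqrt2\kappa$. Therefore
$$|v^T\Sigma w|\le\sqrt{2\tau}+4a\kappa . \tag{11}$$

**The map $\mathcal K$ controls $T$.** Let $c_j=(w^Ty_j)(v^Ty_j)$. Then
$$v^T\mathcal K(ww^T)v=\sum_{j,k}\Gamma_{jk}c_jc_k-\sum_j\Gamma_{jj}c_j^2 .$$
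By (2c), the first sum is at least $\|\sum_j\pi_jc_jy_j\|^2=\|Tv\|^2$.

On the retained samples, $-a\le w^Ty\le b$, so $(w^Ty)^2\le bf+a^2$. Using (2c), together with $a\le b$ and $2a\kappa\le1$, we get
$$a^2\sum_j\Gamma_{jj}c_j^2\le\frac{a^2\rho^2}{m}\Big(b\,(\|Tv\|+2a\kappa^2)+2a^2\kappa^2\Big)\le\eta(\tau+1).$$
Consequently,
$$\tau^2-\eta(\tau+1)\le a^2\,v^T\mathcal K(ww^T)v . \tag{12}$$

**Rounding.** Let $\omega=ww^T/\|w\|^2$. Write $Z=t\omega+Z'$, where $t=\langle Z,\omega\rangle$ is standard Gaussian and independent of $Z'$. The flattenings along the two output indices give the hypothesis of the Gaussian series bound for $\mathcal G(Z)$. By Jensen's inequality,
$$\mathbb E\|\mathcal G(Z')\|\le\mathbb E\|\mathcal G(Z)\|\le\Lambda\sqrt{2\log(2N)} .$$
Put $t_0=(2\Lambda/\varepsilon)\sqrt{2\log(2N)}$. By Markov's inequality and independence, the event
$$t\ge t_0,\qquad \|\mathcal G(Z')\|\le\varepsilon t_0$$
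has probability at least $\frac12\Pr(t\ge t_0)\ge N^{-C_1}$. On this event, $\|\mathcal G(Z)/t-\mathcal G(\omega)\|\le\varepsilon$.

If $d=N$, then $V=\mathbb R^N$ and the claim is immediate, so assume $d<N$. A flattening along an input index gives $\|\mathcal G(\omega)\|_F\le\Lambda$. So the $(d+1)$th largest eigenvalue of the symmetric part of $\mathcal G(\omega)$ is at most $\Lambda/\sqrt{d+1}\le\varepsilon$.

Let $v\perp V$ be a unit vector. Weyl's inequality gives $v^T\mathcal G(Z)v/t\le2\varepsilon$, and hence $v^T\mathcal G(\omega)v\le3\varepsilon$. By (2d) and $\|w\|\le\kappa$,
$$a^2\,v^T\mathcal K(ww^T)v\le4\varepsilon\kappa^2 .$$
Now (12) and $\eta\le\varepsilon$ give $\tau\le\eta+\sqrt{\eta+4\varepsilon\kappa^2}\le4\kappa\sqrt\varepsilon$. By (11) and (3),
$$|v^T\Sigma w|\le\sqrt{8\kappa}\,\varepsilon^{1/4}+4a\kappa\le\frac1{16\kappa^3}.$$

Thus $\Sigma w$ is within $1/(16\kappa^3)$ of $V$. By (2b), $w$ is within $1/(8\kappa)$ of $\Sigma^{-1}V$. Its projection onto this subspace has norm at most $\kappa$. So some point of the net is within $1/(4\kappa)$ of $w$. $\blacksquare$

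### 6.5. Proof of Corollary 1

Here $K=1$, $\mu=\theta$ and $\sigma^2=\theta(1-\theta)$. Use $m=\lceil N^3\log^cN\rceil$ planted samples. By (9) with $\phi=1$, their second-moment matrix $\hat{\mathbb E}[zz^T]$ is within $1/(2N)$ of $I$ w.o.p. By Lemma 1(ii), they also span $\mathbb R^N$.

In coordinates on the span of the observations, solve the convex program
$$\max_{\pi,\lambda}\ \log\det\sum_j\pi_j(x[j]-\theta\mathbf 1)(x[j]-\theta\mathbf 1)^T\quad\text{s.t.}\quad\sum_j(\pi_j+\lambda_j)x[j]=\Big(1+\frac1N\Big)\theta\mathbf 1$$
to additive accuracy $1$. Here $\pi$ is a probability vector on all samples and $\lambda\ge0$. Up to a constant, the objective is $\log\det D$, where $D=\sum_j\pi_jz_jz_j^T$.

Uniform weights on the planted samples are feasible. Indeed,
$$(1+1/N)\theta\mathbf 1-\hat{\mathbb E}s=(\sigma/N)(a\mathbf 1-N\hat{\mathbb E}z),$$
so (5) and Lemma 1(ii) apply. These weights give $\log\det D\ge-1$. Hence the computed solution has $\log\det D\ge-2$.

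For $s\in[0,1]$ we have $(s-\theta)^2\le\theta^2+(1-2\theta)s$. The constraint therefore gives $D_{ii}\le1+1/N$, so $\operatorname{tr}D\le N+1$. The eigenvalues $t_l$ of $D$ thus satisfy
$$\sum_l(t_l-1-\log t_l)\le3 .$$
Every term is non-negative, so $e^{-4}\le t_l\le6$.

Let $R$ whiten the matrix in the objective. Then $RA$ has condition number at most $\sqrt{6e^4}<20$. Theorem 2 applies with $\kappa=20$. The dependence of $R$ on the data is harmless, because the events in Lemmas 1 and 2 do not involve $B$. $\blacksquare$
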